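# The Statistician's Blind Window: Tight Error Bounds for the Number of Distinct Values of a Random Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of distinct values (NDV) of a column with $N$ rows is estimated from $n$ sampled rows, the optimal worst-case ratio error has order $\sqrt{N/n}$. Wu et al. train a neural estimator to imitate maximum likelihood in a model where all frequency profiles with a given NDV are equally likely. We ask how accurately NDV can be estimated when that model is true, and we determine the optimal ratio error up to a constant factor for all $N$ and $n$. For $n\ge\sqrt N$ it is $(N/n)^{1/4}$ up to explicit logarithmic factors. It is bounded if and only if $n=\Omega(N/\ln^3N)$. The error comes from a single window of NDVs that no test can tell apart, and an explicit estimator has bounded error outside this window. We also find the smallest achievable training loss, including its leading constant.

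## 1 Introduction

Query optimizers and data profilers often need the NDV of a column that is too large to scan. Charikar et al. [2] showed that a sample of $n$ out of $N$ rows cannot guarantee a ratio error below order $\sqrt{N/n}$, and that their estimator GEE attains this order. Their hard columns are built by hand, as are those behind the instance-wise bound of Wu et al. [16].

Wu et al. also propose a statistical model. Given the NDV $D$, the profile of the column is uniform over all profiles with $D$ values and $N$ rows. They define the maximum likelihood estimator $D^{\sf MLE}$ of this model, motivate it by the usual consistency and efficiency of maximum likelihood, and train a network to approximate it.

This leaves a basic question: *how accurately can NDV be estimated when the model is true?* Equivalently, how much of the worst-case error remains if, for each $D$, an estimator may fail on a small fraction of the profiles?

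### Singletons in the Noise: a Heuristic Example

When $D$ is well above $\sqrt N\ln N$, a typical profile consists mostly of values that occur once. For $2\le j\ll\sqrt N$, the values of frequency $j$ occupy about $\sqrt N$ rows. This number fluctuates by its own order, almost independently for different $j$.

A sample at rate $r=n/N$ can hardly separate frequencies below $1/r$, and the number of rows with such frequencies fluctuates by $\sqrt{N/r}$. So all NDVs between about $\sqrt N$ and $\sqrt{N/r}$ should look alike. Guessing their geometric mean gives error $r^{-1/4}$.

### Our Contributions and Solution Overview

Define

$$D_{\rm lo}=\sqrt N\,\ln\Big(1+\frac{n^2}{\sqrt N}\Big),\qquad D_{\rm hi}=\frac{N}{\sqrt{1+n\ln(1+n/\sqrt N)}}.$$

• *The optimal error.* We prove that it has order $\sqrt{1+D_{\rm hi}/D_{\rm lo}}$ (Theorem 1). There are three regimes, with the following orders of magnitude.

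| Sample size | $D_{\rm lo}$ | $D_{\rm hi}$ | Optimal ratio error |
|---|---|---|---|
| $n\le N^{1/4}$ | $n^2$ | $N$ | $\sqrt N/n$ |
| $N^{1/4}\le n\le\sqrt N$ | $\sqrt N\ln\frac{2n}{N^{1/4}}$ | $N^{5/4}/n$ | $N^{3/8}\big(n\ln\frac{2n}{N^{1/4}}\big)^{-1/2}$ |
| $n\ge\sqrt N$ | $\sqrt N\ln N$ | $N\big(n\ln\frac{2n}{\sqrt N}\big)^{-1/2}$ | $1+\Big(\frac{N}{n\ln(2n/\sqrt N)\ln^2N}\Big)^{1/4}$ |

• *An optimal estimator.* Two linear statistics of the sample profile suffice: the collision count and a statistic with Laguerre weights.

• *A negative result for typical profiles.* The sample carries asymptotically no information about the order of magnitude of $D$ between $D_{\rm lo}$ and $D_{\rm hi}$. The prior is prescribed, so we cannot design hard instances. Instead we couple two given priors so that their moments match.

• *The limit of training.* For $n=N^\alpha$, we find the asymptotic minimum of the squared logarithmic loss of [16] under its ideal training distribution.

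### Related Work

**Worst-case bounds.** To our knowledge, the best guarantee previously available in this model is the $O(\sqrt{N/n})$ bound of [2], and no lower bound was known. Additive error is studied in [9, 10, 15, 17]. We borrow from that work the use of polynomial weights for estimation and of moment matching for lower bounds. Laguerre polynomials appear in the analysis of Bernoulli sampling in [6]. The lower bounds in these papers choose their own hard instances and do not apply to a typical profile.

**Statistical models.** Mao and Lindsay [7] show that confidence intervals for the number of classes in a Poisson mixture must be one-sided. Huillet and Paroissin [5] derive estimators for Dirichlet populations. A uniform law on labelled frequencies, as in their Bose–Einstein case, differs from the uniform law on profiles.

**Random partitions.** A profile is an integer partition. The scale $\sqrt N\ln N$ goes back to Erdős and Lehner [3], and partitions with a given number of parts were counted by Szekeres [14]. We use Fristedt's conditioning device [4] and a uniform version of the local limit argument of Romik [11]. The formulas in Lemma 2 are standard for the ideal Bose gas.

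### Paper Organization

Section 2 states the problem, and Section 3 describes a random profile. Section 4 gives the estimator. Section 5 gives the negative result and the main theorem. Deferred proofs are in the Appendix.

## 2 Preliminaries

The *profile* of a column is $F=(F_j)$, where $F_j$ counts the values of frequency $j$. Let $\mathcal F(D,N)$ be the set of profiles with $\sum F_j=D$ and $\sum jF_j=N$.

As in the training procedure of [16], each row is sampled independently with probability $r=n/N$, where $1\le n\le N$. A value of frequency $j$ is sampled $k$ times with probability $p_{jk}=\binom jkr^k(1-r)^{j-k}$. In the *sample profile* $f=(f_k)_{k\ge1}$, the entry $f_k$ counts the values sampled exactly $k$ times.

**Problem statement.** Let $\mathbb P_D$ be the law of $(F,f)$ when $F$ is uniform on $\mathcal F(D,N)$, so that $D^{\sf MLE}=\arg\max_D\mathbb P_D(f)$. An estimator $\hat D$ sees $N,n,f$ and may be randomized. Its ratio error is $\max\{\hat D/D,D/\hat D\}$. Let $\rho_\gamma(N,n)$ be the infimum of all $\rho$ for which some estimator satisfies

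$$\mathbb P_D(\text{ratio error}>\rho)\le\gamma\quad\text{for every }D\in\{1,\dots,N\}.$$

### 2.1 Notation

Put $s=n/\sqrt N=r\sqrt N$ and $\theta=\sqrt{\zeta(2)/N}$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. Positive and negative parts are written $y^+$ and $y^-$. In the lemmas, $N$ is sufficiently large.

We write $X=O_P(a)$ if for each $\delta>0$ there is $C_\delta$ such that $\mathbb P(|X|>C_\delta a)\le\delta$ whenever $N\ge C_\delta$, uniformly in the other parameters. We write $X\asymp_Pa$ if $X/a$ is positive and both it and its reciprocal are $O_P(1)$.

### 2.2 Known Results

The negative binomial series gives

$$\sum_jp_{jk}w^j=\frac{(rw)^k}{(1-(1-r)w)^{k+1}},\qquad\sum_{j\ge1}\frac{p_{jk}}j=\frac1k\quad(k\ge1).\tag{1}$$

Let $\Pi(\Lambda)$ be the law of independent Poisson variables with means $\Lambda_k$. The Hellinger bound on total variation gives

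$${\rm TV}(\Pi(\Lambda),\Pi(\Lambda'))^2\le\sum_k(\Lambda_k-\Lambda_k')^2/\Lambda_k.\tag{2}$$

For a fixed column, put $\Lambda_k=\sum_jF_jp_{jk}$ and $\Psi_k=\sum_jF_jp_{jk}^2$. Roos's multivariate Poisson approximation [12, Theorem 1] gives

$${\rm TV}(\text{law of }f,\ \Pi(\Lambda))\le8.8\sum_{k:\Lambda_k>0}\Psi_k/\Lambda_k.\tag{3}$$

Log-concave laws on the integers are unimodal and closed under convolution. By [1, Theorem 1.1], a variable $Z$ with such a law satisfies

$$(1+12\,{\rm Var}Z)^{-1/2}\le\max_m\mathbb P(Z=m)\le2(1+4\,{\rm Var}Z)^{-1/2}.\tag{4}$$

## 3 Structure of a Random Profile

We first relax the number of rows. For $0<t\le1$ and $q=e^{-t}$, let $\mathbb B=\mathbb B_{D,t}$ give each profile with exactly $D$ values a probability proportional to $q^S$, where $S=\sum(j-1)F_j$. Conditioning on $S=N-D$ gives the uniform law on $\mathcal F(D,N)$.

List the frequencies as $\lambda_1\ge\dots\ge\lambda_D$, and put $\lambda_{D+1}=1$ and $G_k=\lambda_k-\lambda_{k+1}$. Then $S=\sum_{k\le D}kG_k$. So the gaps $G_k$ are independent with $\mathbb B(G_k\ge g)=q^{kg}$, and the normalizing constant is $\prod_{k\le D}(1-q^k)^{-1}$. With $K=\min(D,\lfloor1/t\rfloor)$, summing geometric moments gives

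$$\mathbb ES=\sum_{k\le D}\frac k{e^{tk}-1}\asymp\frac Kt,\qquad\sigma^2:={\rm Var}\,S\asymp\frac K{t^2}.$$

**Lemma 1.** *Let $\varphi$ be the standard normal density. As $K\to\infty$, uniformly in $t$ and $D\le\infty$,*
$$\sup_m\big|\sigma\,\mathbb B(S=m)-\varphi((m-\mathbb ES)/\sigma)\big|\to0.$$

A bar over a statistic denotes its mean under $\mathbb B$.

**Lemma 2.** *Let $\pi_m=\prod_{i=0}^{m-1}(1-q^{D-i})^+$. Under $\mathbb B$, distinct $F_j$ have nonpositive covariance, and*
$$\bar F_j=\sum_{m\ge1}\pi_mq^{(j-1)m},\qquad\bar F_j\le\frac{Ce^{-ctj}}{tj}\ \ (j\ge2),\qquad{\rm Var}F_j\le\frac{Ce^{-ctj}}{(tj)^2}\ \ (j\ge1).$$
*Moreover, $\sum_m|\pi_m-(1-q^D)^m|\,m^{-3}\le Ct\ln(2/t)$.*

Call $D$ *small* if $D<\sqrt N/2$, *large* if $D>N-N^{2/3}$, and *moderate* otherwise. Unless $D$ is large, we choose $t$ so that $\mathbb ES=N-D$. For small $D$ this gives $t\asymp D/N$ and $K\asymp D$. For moderate $D$ it gives $K\asymp1/t\asymp\sqrt{N-D}$.

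The conditioning event has polynomially small probability. The next lemma shows that conditioning nevertheless costs only a constant factor for linear statistics.

**Lemma 3.** *Let $D$ be moderate, let $a_j\ge0$, and let $u_j$ be vectors in a real Hilbert space. Under $\mathbb P_D$,*
$$\sum_ja_jF_j=O_P\Big(\sum_ja_j\bar F_j\Big),\qquad\Big\|\sum_ju_j(F_j-\bar F_j)\Big\|^2=O_P\Big(\sum_j\|u_j\|^2\frac{e^{-ctj}}{(tj)^2}\Big).$$

Let $Q=\sum j(j-1)F_j$ count the ordered pairs of equal rows, and let $Q_0=2\zeta(3)/\theta^3\approx1.14N^{3/2}$. Put $\varepsilon_D=\sqrt N/D$ for small $D$, put $\varepsilon_D=0$ for large $D$, and put

$$\varepsilon_D=\frac1{\zeta(2)}\int_{tD}^\infty\frac{u\,du}{e^u-1}\quad\text{for moderate }D.$$

**Lemma 4.** *Let $D$ be moderate.*

*(a) We have $cq^D\le\varepsilon_D\le Ce^{-cD/\sqrt N}$. If $D\le N/2$, then $\ln(1+1/\varepsilon_D)\asymp D/\sqrt N$ and $|t/\theta-1|\le C(\varepsilon_D+D/N)$.*

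*(b) We have $\bar Q/Q_0-1=y+O(N^{-1/4})$, where $y\asymp\varepsilon_D$ if $D\le N^{3/4}$ and $-y\asymp D/N$ otherwise.*

## 4 An Optimal Estimator

### 4.1 Counting Collisions

By Lemma 4, the number of equal pairs reveals $D$ except on a plateau where it is close to $Q_0$. Define

$$X=\sum_kk(k-1)f_k,\qquad Y=\frac X{r^2Q_0}-1,\qquad\eta=\frac{N^{1/4}}n+N^{-1/4}.$$

**Lemma 5.** *Under $\mathbb P_D$ we have $X=O_P(n^2/D+n^2/\sqrt N)$. If $n<N^{1/4}$, then $1+X\asymp_P1+n^2/D$. If $n\ge N^{1/4}$, then*
$$Y^++\eta\asymp_P\varepsilon_D+\eta,\qquad Y^-+\eta\asymp_PD/N+\eta.$$

### 4.2 Counting Singletons

The noise level $\eta$ stops improving at $n=\sqrt N$, so larger samples need a second statistic. For $\sqrt N\le n\le N/\ln N$, put $\ell=1+\ln s$ and $\tau=r\ell\le1$. Define

$$A_k(y)=\sum_{i=1}^k\binom ki\frac{2(-y)^{i-1}}{(i+1)(i-1)!},\qquad H(v)=\sum_{j\ge2}\frac{A_j(\tau)}{e^{v(j-1)}-1},\qquad T=\frac1r\sum_kA_k(\ell)f_k-H(\theta).$$

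**Lemma 6.** *If $\sqrt N\le n\le N/\ln N$ and $\varepsilon_D+D/N\le C_0N^{-1/4}$, then $T^+=D+O_P(D_{\rm lo}+D_{\rm hi})$, with constants depending on $C_0$.*

### 4.3 The Estimator

If $n>N/\ln N$, first thin the sample to rate $1/\ln N$. This changes $D_{\rm lo}$ and $D_{\rm lo}+D_{\rm hi}$ by bounded factors. For constants $\Gamma$ and $\Gamma'$, use the first rule that applies.

1. If $n<N^{1/4}$ and $X>\Gamma$, output $n^2/X$.
2. If $n\ge N^{1/4}$ and $Y>\Gamma\eta$, output $\sqrt N\ln(1+1/Y)$.
3. If $n\ge N^{1/4}$ and $Y<-\Gamma\eta$, output $N|Y|$.
4. If $n\ge\sqrt N$ and $T>\Gamma'(D_{\rm lo}+D_{\rm hi})$, output $T$.
5. Output $\sqrt{D_{\rm lo}(D_{\rm lo}+D_{\rm hi})}$.

**Proposition 1.** *For each $\gamma>0$ there are $\Gamma,\Gamma',C$ such that, for large $N$ and all $n,D$, the following holds with $\mathbb P_D$-probability at least $1-\gamma$. Either the ratio error is at most $C$, or rule 5 is used and $D_{\rm lo}/C\le D\le C(D_{\rm lo}+D_{\rm hi})$.*

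*Proof.* Constants may depend on $\gamma$. Choose $\Gamma$ so that, with probability at least $1-\gamma/2$, the comparisons $\asymp_P$ in Lemma 5 hold within a factor $\Gamma$. Work on this event.

If rule 2 applies, then $\varepsilon_D+\eta\ge(Y+\eta)/\Gamma>\eta+\eta/\Gamma$. Hence $\varepsilon_D>\eta/\Gamma$ and $Y\asymp\varepsilon_D$. This forces $D\le N/2$. The output is then of order $D$, by Lemma 4(a) or, for small $D$, by the definition of $\varepsilon_D$. The same argument gives $X\asymp n^2/D$ under rule 1 and $|Y|\asymp D/N$ under rule 3.

Suppose that rules 1–3 do not apply. If $n<N^{1/4}$, then $cn^2\le D\le N$, as required. Otherwise $\varepsilon_D+D/N\le C\eta$, so

$$D\ge c\sqrt N\ln(1+1/\eta)\ge cD_{\rm lo}.$$

For $n<\sqrt N$ we also get $D\le CN\eta\le CD_{\rm hi}$.

For $n\ge\sqrt N$, the number $D$ satisfies the deterministic hypothesis of Lemma 6. Choose $\Gamma'$ so that, for every such $D$, we have $|T^+-D|\le\Gamma'(D_{\rm lo}+D_{\rm hi})/2$ with probability at least $1-\gamma/2$. Then rule 4 has ratio error at most 2. If it does not apply, then $D\le2\Gamma'(D_{\rm lo}+D_{\rm hi})$. ∎

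## 5 A Matching Negative Result

Let $M_x$ be the law of $f$ when $D$ is drawn from the integers in $[x,2x)$ with probability proportional to $1/D$, and $f$ is then drawn from $\mathbb P_D$.

**Proposition 2.** *Along any sequence of $(N,n,x,x')$ with $x\le x'$, $x/D_{\rm lo}\to\infty$ and $x'/D_{\rm hi}\to0$, we have ${\rm TV}(M_x,M_{x'})\to0$.*

The proof is in Appendix 7.7. Together, the two propositions answer our question.

**Theorem 1.** *For fixed $\gamma\in(0,1/2)$ and all $1\le n\le N$,*
$$\rho_\gamma(N,n)\asymp\sqrt{1+D_{\rm hi}/D_{\rm lo}},$$
*with constants depending only on $\gamma$. In particular, $\rho_\gamma(N,n)=O(1)$ if and only if $n=\Omega(N/\ln^3N)$.*

*Proof.* Proposition 1 gives the upper bound, which is trivial for bounded $N$.

If the lower bound fails, then $\omega=(D_{\rm hi}/(\rho_\gamma^2D_{\rm lo}))^{1/3}\to\infty$ along some sequence. Put $x=\omega D_{\rm lo}$ and $x'=D_{\rm hi}/\omega=\omega\rho_\gamma^2x$. Take an estimator that has error at most $2\rho_\gamma$ with probability at least $1-\gamma$ for every $D$. With this probability, it outputs at most $4\rho_\gamma x$ under $M_x$ and at least $\omega\rho_\gamma x/2$ under $M_{x'}$. Thus ${\rm TV}(M_x,M_{x'})\ge1-2\gamma$ eventually, contradicting Proposition 2. The last claim follows from the table in Section 1. ∎

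The theorem also holds for samples of exactly $n$ rows. Each sampling scheme simulates the other, up to any fixed failure probability, after a constant-factor change in $n$. Such a change alters the formula by a constant factor.

**The limit of training.** The ideal training distribution of [16] makes $D$ uniform on a logarithmic scale and $F$ uniform given $D$.

**Corollary 1.** *Let $n=N^\alpha$ with $0<\alpha<1$ fixed. Draw $D\in\{1,\dots,N\}$ with probability proportional to $1/D$, and draw $f$ from $\mathbb P_D$. Then*
$$\inf_{\hat D}\mathbb E(\ln\hat D-\ln D)^2=\Big(\frac{w^3}{12}+o(1)\Big)\ln^2N,\qquad w=\max\Big\{1-2\alpha,\ \frac34-\alpha,\ \frac{1-\alpha}2\Big\}.$$

*Proof.* We may clip estimates to $[1,N]$. Measure logarithms in units of $\ln N$. Then $\ln D$ is asymptotically uniform on $[0,1]$, and $[\ln D_{\rm lo},\ln D_{\rm hi}]$ tends to an interval of length $w$. Rule 5 asymptotically outputs its midpoint. Proposition 1 therefore gives loss at most $w^3/12+\gamma+o(1)$ for every $\gamma>0$.

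Conversely, restrict to the dyadic blocks between $N^\delta D_{\rm lo}$ and $N^{-\delta}D_{\rm hi}$. By Proposition 2, $f$ is independent of the block up to $o(1)$ in total variation. These blocks therefore contribute at least $(w-2\delta)^3/12-o(1)$ to any estimator's loss. Let $\gamma,\delta\to0$. ∎

## 6 Conclusion and Future Work

For $n\ge\sqrt N$, assuming a uniformly random profile replaces the worst-case error by roughly its square root. Even under this assumption, neither $D^{\sf MLE}$ nor any learned estimator has bounded error for all $D$ when $n=o(N/\ln^3N)$. These results concern the ideal model of [16]. They do not evaluate its approximate data generator or its experiments on real tables.

Maximum likelihood need not attain the optimum. A sample with at least two rows and no repeated value gives $D^{\sf MLE}=N$. By Lemma 5, this outcome is likely when $1\ll n\ll N^{1/4}$ and $D$ is a large constant multiple of $n^2$. The error is then of order $N/n^2$, the square of the optimum. We leave open the error of $D^{\sf MLE}$ for larger samples, and the leading constant in Theorem 1.

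## 7 Appendix

### 7.1 Proof of Lemma 1

The third absolute central moments of the $kG_k$ sum to $O(K/t^3)=o(\sigma^3)$. So $S$ is asymptotically normal by Lyapunov's theorem. Its characteristic function $\phi$ satisfies

$$|\phi(\alpha)|^{-2}=\prod_{k\le D}\Big(1+\frac{\sin^2(k\alpha/2)}{\sinh^2(kt/2)}\Big)\ge\prod_{k\le K}\Big(1+\frac{\sin^2(k\alpha/2)}{(kt)^2}\Big).$$

For $|\alpha|\le\pi/K$ this gives

$$|\phi(\alpha)|\le\big(1+\alpha^2/(\pi t)^2\big)^{-K/2}\le(1+c\sigma^2\alpha^2)^{-1}.$$

For $\pi/K\le|\alpha|\le\pi$, the Dirichlet kernel gives $\sum_{k\le K}\cos k\alpha\le\pi/(2|\alpha|)\le K/2$. Hence $\sum_{k\le K}\sin^2(k\alpha/2)\ge K/4$. Since $1+ab\ge(1+b)^a$ for $0\le a\le1$ and $b\ge0$,

$$|\phi(\alpha)|\le\big(1+(Kt)^{-2}\big)^{-K/8}\le Kt\,2^{1/2-K/8}=o(1/\sigma).$$

Fourier inversion and dominated convergence finish the proof. ∎

### 7.2 Proof of Lemma 2

Delete $m$ values of frequency $j$ and $m'$ values of frequency $l\ne j$. This is a bijection from the profiles that contain them to the profiles with $D-m-m'$ values. Taking the ratio of normalizing constants,

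$$\mathbb B(F_j\ge m,\ F_l\ge m')=\pi_{m+m'}\,q^{(j-1)m+(l-1)m'}.$$

This gives the means. Since $\pi_{m+m'}\le\pi_m\pi_{m'}$, it also gives the sign of the covariances.

For $j\ge2$, the variable $F_j$ is dominated by a geometric variable with ratio $q^{j-1}$, which bounds its first two moments as claimed. Since $F_1=D-\sum_{j\ge2}F_j$, we get ${\rm Var}F_1\le\sum_{j\ge2}{\rm Var}F_j\le C/t^2$.

Finally, factor $i$ of $\pi_m$ differs from $1-q^D$ by at most $it$. So $|\pi_m-(1-q^D)^m|\le\min(1,m^2t)$, and the last claim follows by summation. ∎

### 7.3 Proof of Lemma 3

Condition, under $\mathbb B$, on all $F_j$ with $j$ of one parity. This determines the number $D'$ of remaining values. After the map $j\mapsto\lceil j/2\rceil$, their profile has law $\mathbb B_{D',2t}$. Thus $S$ is a known number plus twice the corresponding statistic of that law. If $D'\ge K/8$, Lemma 1 bounds the conditional probability of $S=N-D$ by $C/\sigma$.

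For $k\le K$, the gap $G_k$ has each parity with probability at least $1/4$. Revealing $\lambda_K,\dots,\lambda_1$ in turn and applying Chernoff's bound gives $\mathbb B(D'<K/8)\le e^{-cK}$. Also $\mathbb B(S=N-D)\ge c/\sigma$ by Lemma 1, and $K\ge cN^{1/3}$. So every event $E$ determined by one parity class satisfies

$$\mathbb P_D(E)\le C\,\mathbb B(E)+C\sigma e^{-cK}=C\,\mathbb B(E)+o(1).$$

For real coefficients $b_j$, separating their signs and using Lemma 2 gives ${\rm Var}\sum b_jF_j\le2\sum b_j^2{\rm Var}F_j$ under $\mathbb B$. This extends to vectors coordinate by coordinate. Now split each sum in the lemma by parity, apply Markov's inequality under $\mathbb B$, and use the last display. ∎

### 7.4 Proof of Lemma 4

We have $tD\ge c$ and $\varepsilon_D\asymp(1+tD)e^{-tD}$. Also $t\ge c/\sqrt N$, with $t\asymp1/\sqrt N$ when $D\le N/2$. This proves the claims about $\varepsilon_D$. Put $a=1-\varepsilon_D\ge c$. Comparing $\mathbb ES$ with an integral gives $t^2(N-D)=\zeta(2)a+O(t)$, that is,

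$$(t/\theta)^2=\frac{a+O(t)}{1-D/N}.\tag{5}$$

This completes (a), because $t=O(D/N)$ when $D\le N/2$.

Let $z=1-q^D$ and ${\rm Li}_p(z)=\sum_mz^m/m^p$. Lemma 2 and the estimate $t^3q^m/(1-q^m)^3=m^{-3}(1+O(tm))$ give

$$t^3\bar Q=\sum_m\pi_m\frac{2t^3q^m}{(1-q^m)^3}=2\,{\rm Li}_3(z)+O(t\ln(2/t)).$$

Together with (5) and $t\asymp(N-D)^{-1/2}$, this yields

$$\bar Q/Q_0=(1-D/N)^{3/2}\,\Phi+O(\ln N/\sqrt N),\qquad\Phi=a^{-3/2}\,{\rm Li}_3(z)/\zeta(3).$$

We have ${\rm Li}_2(z)=\int_0^{tD}u\,du/(e^u-1)=\zeta(2)a$. Chebyshev's sum inequality, for the decreasing sequences $z^m$ and $1/m$ with weights $m^{-2}$, gives $a\le{\rm Li}_3(z)/\zeta(3)\le1$. Hence $\Phi-1\asymp\varepsilon_D$.

Take $y=\Phi-1$ if $D\le N^{3/4}$. Otherwise $\varepsilon_D=O(N^{-1/4})$, and we take $y=(1-D/N)^{3/2}-1$. ∎

### 7.5 Proof of Lemma 5

Let $Q_3=\sum j(j-1)(j-2)F_j\le Q^{3/2}$. Binomial factorial moments give

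$$\mathbb E[X\mid F]=r^2Q,\qquad{\rm Var}(X\mid F)\le2r^2Q+4r^3Q_3.\tag{6}$$

We first bound $Q$ in each range of $D$.

- *Large $D$.* Here $Q\le(N-D)(N-D+1)=o(Q_0)$.
- *Moderate $D$.* Lemma 3 gives $Q=\bar Q+O_P(N^{5/4})$ and $Q_3=O_P(N^2)$.
- *Small $D$.* Cauchy–Schwarz gives $Q\ge N^2/D-N$. We claim that $\mathbb E_DQ\le CN^2/D$.

The claim is trivial for bounded $D$. Otherwise, memorylessness and Lemma 1 give, for $k\ne l$ and $g,g'\ge0$,

$$\mathbb P_D(G_k\ge g,\ G_l\ge g')=q^{kg+lg'}\frac{\mathbb B(S=N-D-kg-lg')}{\mathbb B(S=N-D)}\le Cq^{kg+lg'}.$$

So $\mathbb E_DG_kG_l\le C/(t^2kl)$, and taking $g'=0$ gives the same bound for $k=l$. Since $Q=N-D+\sum_{k,l\le D}\min(k,l)G_kG_l$, we get $\mathbb E_DQ\le N+CD/t^2\le CN^2/D$.

In all ranges, then, $Q=O_P(N^2/D+N^{3/2})$. This proves the first assertion, and the upper comparison when $n<N^{1/4}$. The lower comparison needs proof only when $n^2/D$ exceeds a large constant. Then $D$ is small and $r^2Q\ge n^2/(2D)$, so (6) and Chebyshev's inequality suffice.

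Now let $n\ge N^{1/4}$, so that $\eta\le2$, $1/n\le\eta^2$ and $1/(r^2Q_0)\le C\eta^2$. We show that $Y=y+O_P(\eta)$, where $y\asymp_P\varepsilon_D$ for $D\le N^{3/4}$ and $-y\asymp_PD/N$ otherwise. This suffices, since $D/N\le\eta$ in the first case and $\varepsilon_D\le C\eta$ in the second.

For moderate $D$, (6) gives ${\rm Var}(Y\mid F)=O_P(\eta^2)$, and Lemma 4(b) applies.

For the other ranges put $R=Q/Q_0$. If $D$ is small, then $R\ge3/2$ and $R\asymp_P\varepsilon_D$. If $D$ is large, then $R\le1/2$. By (6),

$$Y=R-1+O_P\big(\max(R,1)^{3/4}\eta^{1/2}\big).$$

Young's inequality bounds the last term by $|R-1|/2+O_P(\eta^2)$. So we can take $y$ between $(R-1)/2$ and $3(R-1)/2$. ∎

### 7.6 Proof of Lemma 6

The hypothesis makes $D$ moderate, with $D\le CN^{3/4}$ and $|t/\theta-1|\le CN^{-1/4}$. Also $D_{\rm hi}^2\asymp N/\tau$ and $D_{\rm lo}\asymp\sqrt N\ln N$.

**The weights.** Expanding the Laguerre polynomials [13, §5.1] shows that

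$$A_k(y)=\frac2{y^2}\int_0^yuL^{(1)}_{k-1}(u)\,du=\frac{2k}{y^2}\int_0^y(y-u)L_{k-1}(u)\,du.$$

The $L^{(1)}_{k-1}/\sqrt k$ are orthonormal for $ue^{-u}du$, and the $L_{k-1}$ are orthonormal for $e^{-u}du$. Bessel's inequality therefore gives

$$\sum_k\frac{A_k(y)^2}k\le\frac{4e^y}{y^3},\qquad\sum_k\frac{A_k(y)^2}{k^2}\le\frac{4e^y}{3y}.\tag{7}$$

The Laguerre generating function gives, for $0\le w<1$,

$$\mathcal A(w):=\sum_jA_j(\tau)w^{j-1}=\frac2{\tau^2(1-w)^2}\int_0^\tau ue^{-uw/(1-w)}du.$$

Thus $0\le\mathcal A(w)\le(1-w)^{-2}$, and $\mathcal A(w)=1+O(w)$ for $w\le1/2$. Finally, $\sum_kp_{jk}\binom ki=\binom jir^i$ implies $\sum_kp_{jk}A_k(\ell)=rA_j(\tau)$.

**The noise.** Given $F$, the statistic $T+H(\theta)$ has mean $\sum_jA_j(\tau)F_j$. Its variance is at most $r^{-2}\sum_{j,k}F_jp_{jk}A_k(\ell)^2$. By Lemmas 2 and 3, (1) and (7), this variance is

$$O_P\Big(\frac Dr+\frac{e^\ell}{tr^2\ell^3}\Big)=O_P(N/\tau).$$

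Lemma 3 and (7) also give $\sum_jA_j(\tau)(F_j-\bar F_j)=O_P(\sqrt{N/\tau})$.

By Cauchy–Schwarz and (7),

$$|H'(v)|\le Cv^{-2}\sum_j\frac{|A_j(\tau)|}je^{-cvj}\le Cv^{-5/2}\tau^{-1/2},$$

so $|H(t)-H(\theta)|\le C\sqrt{N/\tau}$. Using Lemma 2 for the mean, we obtain

$$T=E+O_P(D_{\rm hi}),\qquad E=\sum_{m\le D}\pi_m\mathcal A(q^m)-H(t).$$

**The mean.** Since $H(t)=\sum_{m\ge1}(\mathcal A(q^m)-1)$, every integer $m_0\ge1/t$ satisfies

$$\sum_{m\le m_0}\mathcal A(q^m)=m_0+H(t)+O(1/t).$$

As $\mathcal A\ge0$ and $\pi_m\le1$, it follows that $E\le D+O(\sqrt N)$.

For the other direction, take $m_0=D-\lceil3\ln N/t\rceil$. If $m_0<1/t$, then $D=O(D_{\rm lo})$. Otherwise $\pi_m\ge1-N^{-2}$ for $m\le m_0$, while $\sum_{m\le m_0}\mathcal A(q^m)\le CN$. Dropping the terms with $m>m_0$ gives $E\ge m_0-O(\sqrt N)$. In both cases $E^+=D+O(D_{\rm lo})$. ∎

### 7.7 Proof of Proposition 2

The hypotheses force $N\to\infty$. Multiplying $n$ by $\omega\ge1$ cannot decrease the distance, because samples can be thinned. It changes $D_{\rm lo}$ and $D_{\rm hi}$ by factors of at most $\omega^2$. We may therefore pass to subsequences and, if necessary, multiply $n$ by a constant or a sufficiently slowly growing factor. This leaves three cases.

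#### Case A: $n/N^{1/4}\to0$

By Lemma 5, $X=0$ with probability $1-o(1)$ under both laws. On this event $f$ is determined by the sample size, whose law does not depend on $D$.

#### Case B: $n\ge N^{1/4}$ and $s\to0$

Every $D\in[x,2x')$ is moderate and at most $N/2$. Let $\beta$ be the maximum of $\varepsilon_D+D/N+\ln N/\sqrt N$ over this range. Lemma 4(a) and the hypotheses give $\beta=o(N^{1/4}/n)$.

We first show that $f$ is nearly Poisson. The term $m=1$ of Lemma 2, together with (1), gives $\bar\Lambda_k\ge\sqrt N(cs)^k$. From $p_{jk}\le(rj)^k/k!$ we get

$$\sum_jp_{jk}^2\frac{e^{-ctj}}{(tj)^2}\le\sqrt N(Cs)^{2k}.$$

Apply Lemma 3 with $u_j=(p_{jk}/\sqrt{\bar\Lambda_k})_k$ and $a_j=\|u_j\|^2$, noting that $a_1\bar F_1\le Cr$. The result is

$$\chi:=\sum_k\frac{\Psi_k+(\Lambda_k-\bar\Lambda_k)^2}{\bar\Lambda_k}=O_P(s).$$

If $\Lambda_k\ge\bar\Lambda_k/2$, then $\Psi_k/\Lambda_k\le2\Psi_k/\bar\Lambda_k$. Otherwise $\Psi_k/\Lambda_k\le\Lambda_k\le2(\Lambda_k-\bar\Lambda_k)^2/\bar\Lambda_k$. By (2) and (3), the law of $f$ given $F$ is within $17.6\chi+\sqrt\chi$ of $\Pi(\bar\Lambda)$. So its law under $\mathbb P_D$ is within $o(1)$ of $\Pi(\bar\Lambda)$.

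We now compare the means. For $k\ge2$, the function $g_k(v)=\sum_jp_{jk}e^{-v(j-1)}$ satisfies $g_k(v)+v|g_k'(v)|\le(Cr)^k/v^{k+1}$. We have $\bar\Lambda_k=\sum_m\pi_mg_k(tm)$. Lemmas 2 and 4 give $\sum_m(1-\pi_m)m^{-3}\le C\beta$ and $|t/\theta-1|\le C\beta$. Hence

$$\Big|\bar\Lambda_k-\sum_mg_k(\theta m)\Big|\le\sqrt N(Cs)^k\beta\qquad(k\ge2).$$

The sum over $m$ does not depend on $D$. Also $\sum_kk\bar\Lambda_k=n$ for every $D$, so $\bar\Lambda_1$ varies by at most $C\sqrt Ns^2\beta$. For any two values of $D$ in the range, the right side of (2) is therefore at most $C\sqrt Ns^2\beta^2=o(1)$.

#### Case C: $s\to\infty$

We show that the singletons can be removed without visible effect. The argument is written for $x$ and applies equally to $x'$. Redefine

$$q=e^{-\theta},\qquad\ell=\lceil2\ln s\rceil,\qquad J=\lfloor\ell/(25r)\rfloor.$$

The hypotheses say that $\sqrt N\ln N\ll x\ll\sqrt{N/(r\ell)}$. Consequently $x=o(N^{3/4})$ and $r\ell^3\to0$. Also $\theta/r\to0$ and $\theta J\to0$.

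**Step 1: removing the constraint on the number of rows.** Take independent $F_j$, $j\ge2$, with $\mathbb P(F_j\ge m)=q^{(j-1)m}$, and call their means $\mu_j$. Independently draw $D$ as in $M_x$. Put

$$V=\sum_{j\ge2}F_j,\qquad F_1=(D-V)^+,\qquad\Sigma=\sum_jjF_j.$$

When $V\le D$ we have $\Sigma=D+S$, where $S=\sum(j-1)F_j$ is as in Lemma 1 with parameters $(\infty,\theta)$. Here $\mathbb ES=N+O(\sqrt N)$ and $\sigma\asymp N^{3/4}$. So $\mathbb P(S=N-d)\sim1/(\sqrt{2\pi}\sigma)$ uniformly for $0\le d<2x$.

By conjugation of partitions, $V$ has the law of the largest $k$ with $F_{k+1}>0$, taken to be $0$ if there is none. Hence $\mathbb P(V>x)\le\sum_{k>x}q^k=o(1/\sigma)$. Given $D$, $V\le D$ and $\Sigma=N$, the profile is uniform on $\mathcal F(D,N)$. Thus, uniformly over sets $E$,

$$M_x(E)=\sqrt{2\pi}\,\sigma\,\mathbb P(f\in E,\ \Sigma=N)+o(1).\tag{8}$$

A geometric variable with ratio $\varrho$ is a sum $\sum_mm\,{\rm Poi}(\varrho^m/m)$ of independent terms. So for each $j>J$ we can split off from $F_j$ three Poisson variables with means

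$$e^{-rj}/3,\qquad q^j/3,\qquad q^j/3,$$

independent of each other and of the remainder. Call the resulting groups of values *layers* 1, 2 and 3. Call the values of frequency at most $J$ the *head*.

Let $\kappa$ be the number of values in layer 3. It is Poisson with mean of order $\sqrt N$. Let $\Xi$ consist of $\kappa$ together with the sample profile and the row count of the column without layer 3.

The variable $F_1$ depends on layer 3 only through $\kappa$. So, given $\Xi$, the frequencies in layer 3 are independent shifted geometric variables, and the conditional law of $(f,\Sigma)$ does not depend on $x$. By (4), $\mathbb P(\Sigma=N\mid\Xi)\le C/\sigma$ unless $\kappa<\mathbb E\kappa/2$, an event of probability at most $e^{-c\sqrt N}$.

By (8), it now suffices to show that *the law of $\Xi$ changes by $o(1)$ when $F_1$ is replaced by $0$*.

**Step 2: Poisson mixtures.** We have $\mathbb EV=O(\sqrt N\ln N)=o(x)$, and a shift by $v$ changes the law of $D$ by $O(v/x)$. So at a cost of $o(1)$ we may replace $F_1$ by $D$, which is independent of everything else.

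We may then replace $D$ by ${\rm Poi}(U)$, where $U$ has density $1/(u\ln2)$ on $[x,2x]$. Indeed,

$$\mathbb P({\rm Poi}(U)=m)=\frac1{m\ln2}\int_x^{2x}\frac{e^{-u}u^{m-1}}{(m-1)!}du,$$

and the integral tends to 1 uniformly for $x+x^{2/3}\le m\le2x-x^{2/3}$.

For $2\le j\le J$, write $F_j={\rm Poi}(\mu_jW_j)$ with independent standard exponential variables $W_j$. We must compare two heads whose Poisson intensities are

$$\nu=(U,\mu_2W_2,\dots,\mu_JW_J),\qquad\nu'=(0,\mu_2W_2',\dots,\mu_JW_J'),$$

where $W'$ has the same law as $W$. Everything outside the head is now independent of the head and has the same law in both models.

**Step 3: matching moments.** Put $\delta_j=j(\nu_j-\nu_j')$. We construct a coupling under which, with probability $1-o(1)$,

$$\sum_{j\le J}\delta_j\psi(j)=0\ \text{ for every polynomial $\psi$ of degree at most }\ell,\qquad\sum_{j\le J}|\delta_j|\le Cx\ell.\tag{9}$$

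Expansion in Legendre polynomials gives $\max_{[0,J]}\psi^2\le(\ell+1)^2J^{-1}\int_0^J\psi^2$. The function $\psi^2$ has at most $2\ell$ monotone pieces. So its integral differs from $\sum_{j=2}^J\psi(j)^2$ by at most $(2\ell+1)\max\psi^2$. As $\ell^3/J\to0$,

$$\max_{[0,J]}\psi^2\le\epsilon\sum_{j=2}^J\psi(j)^2,\qquad\epsilon=C\ell^2/J\asymp r\ell.$$

Take a basis of these polynomials that is orthonormal for counting measure on $\{2,\dots,J\}$. Let $v_j\in\mathbb R^{\ell+1}$ list its values at $j$. Then $\sum_{j=2}^Jv_jv_j^{\sf T}=I$, and $|v_j|^2\le\epsilon$ for $1\le j\le J$.

The exponential density jumps at zero, so we shift only a smooth part of it, in the manner of Nummelin's splitting [8]. It is a mixture containing the density $g(w)=2\sin^2(\pi w)\mathbf 1_{[1,2]}(w)$ with weight $p=e^{-2}/2$. Let $\mathcal G$ be the random set of indices whose $W_j$ is drawn from $g$, and let $B=\sum_{j\in\mathcal G}v_jv_j^{\sf T}$. In Frobenius norm,

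$$\mathbb E\|B-pI\|^2\le\sum_{j=2}^J|v_j|^4\le\epsilon(\ell+1)\to0.$$

So $B\succeq pI/2$ with probability $1-o(1)$. On this event put $\xi_j=v_j^{\sf T}B^{-1}v_1$ for $j\in\mathcal G$, and $\xi_j=0$ otherwise. Then

$$\sum_j\xi_jv_j=v_1,\qquad\sum_j\xi_j^2=v_1^{\sf T}B^{-1}v_1\le C\epsilon,\qquad\sum_j|\xi_j|\le C\sqrt{J\epsilon}\le C\ell.$$

Set $W_j'=W_j+U\xi_j/(j\mu_j)$. This gives $\delta_1=U$ and $\delta_j=-U\xi_j$ for $j\ge2$, which proves (9).

It remains to check the law of $W'$. Since $j\mu_j\ge c/\theta$, the shift has squared norm at most $Cx^2\theta^2r\ell=o(1)$. Since $\sqrt g$ has a square-integrable derivative on $\mathbb R$, shifting $g$ by $h$ costs $O(h^2)$ in squared Hellinger distance. So, given $U$ and $\mathcal G$, the laws of $W'$ and $W$ differ by $o(1)$. Changing $W'$ on an event of probability $o(1)$ gives it exactly the required law.

The sum $\sum_jj^2(\nu_j+\nu_j')$ has mean $O(J^2/\theta)$, so it is at most $\ell J^2/\theta$ with probability $1-o(1)$. From now on, fix $\nu,\nu'$ satisfying this bound and (9).

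**Step 4: layer 1 hides the change in the sample.** The combined sample profile of the head and layer 1 has law $\Pi(\Lambda)$ in one model and $\Pi(\Lambda')$ in the other, where

$$\Lambda_k-\Lambda_k'=\frac rk\sum_j\delta_jp_{j-1,k-1}.$$

We have $\sum_kp_{j-1,k-1}w^{k-1}=\sum_i\binom{j-1}ir^i(w-1)^i$. After summation against $\delta_j$, the terms with $i\le\ell$ vanish by (9). Taking absolute values of coefficients and setting $w=2$,

$$\sum_k2^k|\Lambda_k-\Lambda_k'|\le Crx\ell\sum_{i>\ell}\frac{(3rJ)^i}{i!}\le Crx\ell e^{-\ell},$$

where we used $3e/25<1/e$. From layer 1 alone, using $p_{j+J+1,k}\ge(1-r)^{J+1}p_{jk}$ and (1),

$$\Lambda_k\ge\frac13\sum_{j>J}e^{-rj}p_{jk}\ge\frac{c\,e^{-\ell/2}}{r\,4^k}.$$

Since $r^3x^2\le s^2$, the right side of (2) is at most $Cs^2\ell^2e^{-3\ell/2}\le C\ell^2/s\to0$. So the two models can be coupled to make these sample profiles agree with probability $1-o(1)$.

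The head and layer 1 together have the same expected row count in both models, by (9) with $\psi=1$. Each row count has variance at most $\ell J^2/\theta+C/r^3=o(N/r)$. Under the coupling, their difference divided by $\sqrt{N/r}$ therefore tends to zero in probability.

**Step 5: layer 2 hides the change in the row count.** Condition on the number of layer-2 values sampled exactly $k$ times, for every $k\ge0$. Their frequencies are then independent. A value sampled $k$ times has frequency $j$ with probability proportional to $q^jp_{jk}\mathbf 1_{j>J}$, which is a log-concave law.

Suppose $k\ge s$. Without the restriction $j>J$, this would be a shifted negative binomial law with mean of order $k/r$ and variance of order $k/r^2$. Since $J=o(s/r)$, the restriction has probability at least $1/2$. The upper bound in (4) shows that the restricted law has atoms at most $Cr/\sqrt s$. The lower bound in (4) then shows that its variance is at least $cs/r^2$.

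With probability $1-o(1)$, at least $c\sqrt N$ values of layer 2 have $k\ge s$; those with $2\sqrt N\le j\le3\sqrt N$ already supply this many. The row count of layer 2 is then conditionally log-concave, with variance at least $c\sqrt Ns/r^2=cN/r$. By (4) and unimodality, shifting it by an integer $h$ changes its law by at most $C|h|\sqrt{r/N}$.

This absorbs the difference left by Step 4 at a cost of $o(1)$, without changing the sample profile. Hence the two laws of $\Xi$ differ by $o(1)$, as required. ∎
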